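\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ACOCP}{\textnormal{ACOCP}}

\title{\LARGE\bf A Short Stability Proof for Adaptive Complexity\\
Model Predictive Control under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of a corrected form of the stability theorem of Norby, Tajbakhsh, Yang, and Johnson for adaptive complexity model predictive control (MPC). One equivalence identifies admissible mixed-model predictions with ordinary plans that visit a fixed set at prescribed times. The classical shift argument and a zero-input comparison then give all three Lyapunov inequalities, with explicit functions, and asymptotic stability on the whole feasible set. The theorem as printed is false. Besides admissibility of the minimizers, we require that the terminal decrease cover the stage cost, that only lifts of feasible simple state-control pairs be simplified, that the terminal set be a neighborhood of the origin, and that the simple model share the equilibrium and be feasible and regular there. Scalar counterexamples show that none of these four conditions can be dropped.
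\end{abstract}

\section{Introduction}

Predictive controllers for robots must trade the fidelity of their model against the time needed to optimize over it. Adaptive complexity MPC (ACMPC), introduced by Norby et al.~\cite{norby}, makes this trade separately at each step of the horizon. It predicts with a simple model where that model is exact and with a complex one elsewhere. Its main guarantee \cite[Thm.~6]{norby} is that the optimal cost remains a Lyapunov function, so that the origin is asymptotically stable and attracts every feasible state.

The original proof passes through five propositions. Three transfer the dynamics and constraints to the complex system, starting with a four-case induction along the horizon. Two more treat feasibility and descent in mixed coordinates. The bounds on the cost are then asserted, and a Lyapunov theorem is invoked. We replace this argument with three observations:
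\begin{enumerate}
\item Admissible predictions are exactly the plans of the complex system that lie in one fixed set at the simplified times. Feasibility and descent therefore need no mixed coordinates. \label{ob:equiv}
\item A trajectory that bounds the optimal cost from above need not be admissible. Near the origin, zero inputs suffice, whichever times are simplified. \label{ob:zero}
\item Summing the descent inequality gives an explicit decay estimate, so no Lyapunov theorem is needed. \label{ob:sum}
\end{enumerate}

We obtain every conclusion of \cite[Thm.~6]{norby}, but not from its printed hypotheses alone, under which it is false. We add four conditions. Two are already relied on in the original proof: the terminal law must lower the terminal cost by at least the stage cost, and a state-control pair may be simplified only if it is the lift of a feasible simple pair. The other two are used only for the upper bound on the cost and the stability that follows from it: the terminal set must be a neighborhood of the origin, and the simple model must share the equilibrium and be feasible and regular there. Like the original proof, we also take minimizers to exist and the terminal set to be feasible.

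Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:acmpc} defines the controller. The whole proof is in Section~\ref{sec:analysis}. Section~\ref{sec:discussion} discusses its scope, Section~\ref{sec:conclusion} concludes, and the Appendix contains the counterexamples.

\section{Related Work} \label{sec:related}

The usual route to MPC stability shifts the previous solution by one step and uses the optimal cost as a Lyapunov function \cite{keerthi,mayne,rawlings}. Bahari Kordabad et al.~\cite{kordabad} recently determined how far its terminal condition can be weakened while keeping feasibility and descent. We use the classical shift unchanged. We also borrow the standard devices of extending a local cost bound by compactness \cite[Ch.~2]{rawlings} and of summing the descent inequality, and claim no novelty for them.

A second line of work restricts the optimization to save computation. Scokaert, Mayne, and Rawlings~\cite{scokaert} showed that feasible plans of decreasing cost can take the place of optimal ones. Keeping the shifted plan available in a restricted problem likewise underlies move blocking \cite{cagienard,makarow} and subspace methods \cite{schurig}. Observation~\ref{ob:equiv} places ACMPC in this family. A known obstacle there is that the rollout of the terminal law, which normally bounds the cost from above, may be excluded by the restriction. Makarow et al.~\cite[Rem.~8]{makarow} supply it to the controller as a fallback. Our bound requires no fallback.

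Predictions that mix models along the horizon appear in \cite{li} with a fixed schedule. Norby et al.~\cite{norby} adapt the schedule using templates and anchors \cite{full}. The controller and the admissibility conditions below are theirs, and one direction of our Proposition~\ref{prop:equiv} is the content of their Propositions 1--3. More recent schemes certify reduced models through timescale separation \cite{digregorio} or error envelopes \cite{asadi}, and concern different controllers. We know of no other proof of the ACMPC theorem.

\section{Preliminaries} \label{sec:prelim}

The complex system has dynamics $f$, state-control pairs $z=(x,u)$, and feasible set $\Z_f=\X_f\times\U_f$. Its closed-loop state at time $k$ is $x^c_k$, while $i$ indexes a horizon of length $N\geq1$ (called $N^a$ in \cite{norby}). We work in coordinates, with Euclidean norm $|\cdot|$. The class $\mathcal{K}_\infty$ consists of the increasing bijections of $[0,\infty)$.

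Let $V_I$ and $V_T$ be the stage and terminal costs and $\X_T$ the terminal set. A \emph{plan from $x$} is a sequence $\bz=[z_0,\dots,z_{N-1},x_N]$ with $x_0=x$ and $x_N\in\X_T$, such that $z_i\in\Z_f$ and $x_{i+1}=f(z_i)$ for $0\leq i<N$. The cost of any sequence of this shape, plan or not, is
\[
J(\bz)=V_T(x_N)+\sum_{i=0}^{N-1}V_I(z_i).
\]

\begin{assumption} \label{as:system}
(A) $f$ vanishes at the origin and is differentiable there.\\
(B) $\X_f$ and $\U_f$ are compact neighborhoods of the origin.
\end{assumption}

\begin{assumption} \label{as:cost}
(A) For some $\alpha_{L,I},\alpha_{U,I},\alpha_{U,T}\in\mathcal{K}_\infty$,
\begin{align*}
\alpha_{L,I}(|x|)\leq V_I(z)&\leq\alpha_{U,I}(|z|) &&\text{on }\Z_f,\\
0\leq V_T(x)&\leq\alpha_{U,T}(|x|) &&\text{on }\X_T.
\end{align*}
(B) $\X_T\subseteq\X_f$, and there is a law $u_T:\X_T\to\U_f$ such that every $x\in\X_T$ satisfies $f(x,u_T(x))\in\X_T$ and
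\begin{equation} \label{eq:terminal}
V_T(f(x,u_T(x)))-V_T(x)\leq-V_I(x,u_T(x)).
\end{equation}
\end{assumption}

Assumptions \ref{as:system} and \ref{as:cost}A are weaker than their counterparts in \cite{norby}. In particular, bounding $V_I$ in terms of $|z|$ rather than $|x|$ admits the usual cost $x^TQx+u^TRu$. Assumption~\ref{as:cost}B is what the proofs in \cite[App.~A]{norby} use. The printed version \cite[Assumption~2D]{norby} asks only for a decrease by some $\mathcal{K}_\infty$ function of $|x|$.

The \emph{shift} of a plan $\bz$ is
\[
\sigma\bz=[z_1,\dots,z_{N-1},z_N,f(z_N)],\quad z_N=(x_N,u_T(x_N)).
\]
By Assumption~\ref{as:cost}B it is a plan from $x_1$. Cancelling the common terms of the two costs and applying \eqref{eq:terminal} at $x_N$ gives
\begin{equation} \label{eq:shift}
J(\sigma\bz)\leq J(\bz)-V_I(z_0).
\end{equation}

\section{Adaptive Complexity MPC} \label{sec:acmpc}

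\subsection{The Adaptive Optimal Control Problem}

The simple system has pairs $z^s=(x^s,u^s)$, dynamics $f^s$, and feasible set $\Z^s_f$. A reduction $\psi$ sends complex pairs to simple ones, and a lift $\psi^\dagger$ sends simple pairs to complex ones. They act on states through maps $\psi_x$ and $\psi^\dagger_x$. The composition $\psi\circ\psi^\dagger$ is the identity, and hence so is $\psi_x\circ\psi^\dagger_x$.

Fix a \emph{simplicity set} $S\subseteq\{1,\dots,N-1\}$. An adaptive trajectory $\bz^a=[z^a_0,\dots,z^a_{N-1},x^a_N]$ has simple entries at the times in $S$ and complex entries elsewhere. Its lift $\bz^l$ is obtained by applying $\psi^\dagger$ to the simple entries. The problem $\ACOCP(x,S)$ minimizes $J(\bz^l)$ subject to, for $0\leq i<N$,
\begin{gather}
x^a_0=x,\quad x^a_N\in\X_T,\quad
z^a_i\in\begin{cases}\Z_f& i\notin S\\ \Z^s_f& i\in S,\end{cases}
\label{eq:constraints}\\
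x^a_{i+1}=\begin{cases}
f(z^l_i)& i+1\notin S\\
\psi_x(f(z^l_i))& i+1\in S,\ i\notin S\\
f^s(z^a_i)& i+1\in S,\ i\in S.
\end{cases} \label{eq:dynamics}
\end{gather}
Let $\X_N(S)$ be the set of $x$ for which this problem is feasible.

\subsection{Conditions on the Simplicity Set}

A feasible point need not describe a motion of the complex system. The following test is \cite[Def.~1]{norby}, after substituting $\psi(z^l_i)=z^a_i$ for $i\in S$.

\begin{definition} (\textbf{Admissibility})
A feasible point of $\ACOCP(x,S)$ is \emph{admissible} if, for every $i\in S$,
\begin{subequations}
\begin{align}
z^l_i&\in\Z_f, \label{eq:adm-feas}\\
\psi^\dagger_x(f^s(z^a_i))&=f(z^l_i), \label{eq:adm-anchor}\\
\psi^\dagger_x(\psi_x(f(z^l_{i-1})))&=f(z^l_{i-1}). \label{eq:adm-enter}
\end{align}
\end{subequations}
\end{definition}

The first two conditions involve a single pair. They define a fixed set of \emph{reducible} pairs,
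\[
\R=\Z_f\cap\{\psi^\dagger(z^s)\mid z^s\in\Z^s_f,\
\psi^\dagger_x(f^s(z^s))=f(\psi^\dagger(z^s))\}.
\]

\subsection{The Closed Loop}

\begin{algorithm}[t]
\caption{ACMPC, with a general set update} \label{alg}
\begin{algorithmic}
\State \textbf{Given} $x^c_0$ and $S_0$
\For{$k=0,1,2,\dots$}
\State $\bz\gets$ the lift of a minimizer of $\ACOCP(x^c_k,S_k)$
\State $V^*_k\gets J(\bz)$ and $x^c_{k+1}\gets f(z_0)$
\State $\bw\gets\sigma\bz$, or any plan from $x^c_{k+1}$ costing no more
\State choose any $S_{k+1}\subseteq\{i\mid 0<i<N,\ w_i\in\R\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} states the controller. The update in \cite[Alg.~1]{norby} carries an index $i+1$ forward to $i$ only if $z_{i+1}$ passes the admissibility test, and then discards the indices outside a fixed set. If $z_{i+1}$ is the lift of a feasible simple pair, passing the test puts it in $\R$, so that update is an instance of ours with $\bw=\sigma\bz$.

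Being such a lift is automatic for indices that are already simple. We require it of newly simplified indices too, as \cite[Fig.~2 and Lemma~9]{norby} suggest. The freedom in $\bw$ also lets one first replace a pair $z$ by $\psi^\dagger(\psi(z))\in\R$, provided its state and successor are unchanged and its cost does not rise. This last proviso is \cite[Assumption~4]{norby}, which we do not otherwise need.

As in \cite{norby}, admissibility of the solutions is a hypothesis.

\begin{assumption} \label{as:adm}
Whenever $\ACOCP(x^c_k,S_k)$ is feasible, it has a minimizer, and the one selected is admissible.
\end{assumption}

\section{Theoretical Analysis} \label{sec:analysis}

We first identify the admissible points (Sec.~\ref{sec:equiv}), then bound the optimal cost (Sec.~\ref{sec:upper}), and then prove stability (Sec.~\ref{sec:stability}). The cost bound uses one further assumption, which concerns only the origin.

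\begin{assumption} \label{as:origin}
(A) $\X_T$ is a neighborhood of the origin.\\
(B) $\Z^s_f$ is a neighborhood of the origin, and $f^s$, $\psi_x$, $\psi^\dagger$ vanish at the origin and are differentiable there.
\end{assumption}

\subsection{Admissible Points Are Plans} \label{sec:equiv}

We begin with Observation~\ref{ob:equiv}, which needs none of the assumptions.

\begin{proposition} \label{prop:equiv}
The lifts of the admissible points of $\ACOCP(x,S)$ are exactly the plans $\bz$ from $x$ with $z_i\in\R$ for all $i\in S$.
\end{proposition}

\begin{proof}
By the definition of $\R$, the lifts of the adaptive trajectories satisfying \eqref{eq:constraints}, \eqref{eq:adm-feas}, and \eqref{eq:adm-anchor} are exactly the sequences that start at $x$, end in $\X_T$, have all pairs in $\Z_f$, and lie in $\R$ on $S$. For such a trajectory it remains to show that \eqref{eq:dynamics} and \eqref{eq:adm-enter} together say $x^l_{i+1}=f(z^l_i)$ for each $i$.

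If $i+1\notin S$, this is the first line of \eqref{eq:dynamics}. Otherwise put $y=f(z^l_i)$. Applying $\psi_x$ to \eqref{eq:adm-anchor} shows that both remaining lines of \eqref{eq:dynamics} read $x^a_{i+1}=\psi_x(y)$. Since $\psi_x\circ\psi^\dagger_x$ is the identity,
\[
x^a_{i+1}=\psi_x(y)\ \text{ and }\ \psi^\dagger_x(\psi_x(y))=y
\iff \psi^\dagger_x(x^a_{i+1})=y.
\]
The left side is \eqref{eq:dynamics} together with \eqref{eq:adm-enter} at $i+1$, and the right side is $x^l_{i+1}=f(z^l_i)$.
\end{proof}

\subsection{Upper Bound on the Optimal Cost} \label{sec:upper}

The minimization runs over all feasible points, admissible or not. This gives Observation~\ref{ob:zero}.

\begin{proposition} \label{prop:upper}
Let Assumptions \ref{as:system}, \ref{as:cost}, and \ref{as:origin} hold. Then each $\X_N(S)$ is a neighborhood of the origin. Moreover, there is an $L>0$ such that, for all $x$ and $S$, every admissible minimizer of $\ACOCP(x,S)$ costs at most $\alpha_1(|x|)$, where
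\begin{equation} \label{eq:alpha1}
\alpha_1(s)=N\alpha_{U,I}(Ls)+\alpha_{U,T}(Ls).
\end{equation}
\end{proposition}

\begin{proof}
Run \eqref{eq:dynamics} from $x$ with every $u^a_i=0$. As a function of $x$, each entry of $\bz^a$ and $\bz^l$ is a composition of maps that vanish and are differentiable at the origin. There are finitely many sets $S$, so there are $L,\delta>0$, independent of $S$, such that all entries have norm at most $L|x|$ when $|x|\leq\delta$. The sets $\Z_f$, $\Z^s_f$, $\X_T$ are neighborhoods of the origin, so after shrinking $\delta$ this point is feasible and has every $z^l_i\in\Z_f$. By Assumption~\ref{as:cost}A its cost, and hence the minimum, is at most $\alpha_1(|x|)$.

Now let $|x|>\delta$, and put $r=\max_{z\in\Z_f}|z|$. The lifted entries of an admissible point lie in $\Z_f$ or in $\X_T\subseteq\X_f$, so their norms are at most $r\leq(r/\delta)|x|$. Increasing $L$ to at least $r/\delta$ gives the same bound.
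\end{proof}

\subsection{Feasibility and Stability} \label{sec:stability}

The theorem follows by using Proposition~\ref{prop:equiv} once in each direction and then summing, as in Observation~\ref{ob:sum}. Its bounds do not depend on $S_0$ or on the choices made in Algorithm~\ref{alg}.

\begin{theorem} \label{thm:main}
Let Assumptions \ref{as:system}--\ref{as:adm} hold, let $x^c_0\in\X_N(S_0)$, and put $\alpha_2=\alpha_3=\alpha_{L,I}$. Under Algorithm~\ref{alg}, for all $k\geq0$ we have $x^c_k\in\X_N(S_k)$ and
\begin{subequations}
\begin{align}
V^*_k&\geq\alpha_2(|x^c_k|), \label{eq:lower}\\
V^*_{k+1}-V^*_k&\leq-\alpha_3(|x^c_k|), \label{eq:descent}
\end{align}
and $x^c_k\to0$. If Assumption~\ref{as:origin} also holds, then
\begin{equation} \label{eq:upper}
V^*_k\leq\alpha_1(|x^c_k|)
\end{equation}
\end{subequations}
with $\alpha_1\in\mathcal{K}_\infty$ given by \eqref{eq:alpha1}, and
\begin{equation} \label{eq:kl}
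|x^c_k|\leq\alpha_2^{-1}\circ\alpha_1\circ\alpha_2^{-1}
\left(\frac{\alpha_1(|x^c_0|)}{k+1}\right).
\end{equation}
In that case the origin is asymptotically stable with region of attraction $\X_N(S_0)$.
\end{theorem}

\begin{proof}
Suppose $x^c_k\in\X_N(S_k)$. By Assumption~\ref{as:adm} and Proposition~\ref{prop:equiv}, the lifted minimizer $\bz$ is a plan. Thus $\bw$ is a plan from $x^c_{k+1}$, and it lies in $\R$ on $S_{k+1}$. By Proposition~\ref{prop:equiv} again, $\bw$ is the lift of a feasible point of $\ACOCP(x^c_{k+1},S_{k+1})$. By induction every problem is feasible and every $V^*_k$ is the cost of a plan, and \eqref{eq:shift} gives
\[
0\leq V^*_{k+1}\leq J(\bw)\leq J(\sigma\bz)\leq V^*_k-\alpha_{L,I}(|x^c_k|).
\]
This contains both \eqref{eq:lower} and \eqref{eq:descent}. Summing it yields
\[
\sum_{j=0}^{k}\alpha_2(|x^c_j|)\leq V^*_0
\]
for every $k$, so $x^c_k\to0$.

Under Assumption~\ref{as:origin}, Proposition~\ref{prop:upper} gives \eqref{eq:upper}. The smallest term of the sum, at some $j\leq k$, then satisfies $\alpha_2(|x^c_j|)\leq\alpha_1(|x^c_0|)/(k+1)$. Combining this with
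\[
\alpha_2(|x^c_k|)\leq V^*_k\leq V^*_j\leq\alpha_1(|x^c_j|)
\]
proves \eqref{eq:kl}. The right side of \eqref{eq:kl} is of class $\mathcal{K}_\infty$ in $|x^c_0|$ and decreases to zero in $k$, which is asymptotic stability.
\end{proof}

\subsection{Need for the Added Conditions}

The next result plays no part in the proof above. It explains why our hypotheses differ from the printed ones.

\begin{proposition} \label{prop:counter}
Consider four conditions: inequality \eqref{eq:terminal}, Assumption~\ref{as:origin}A, Assumption~\ref{as:origin}B, and the requirement that newly simplified pairs be lifts of feasible simple pairs. For each of them there is a system that satisfies the other three and Assumptions 1--3 of \cite{norby}, but violates the conclusion of \cite[Thm.~6]{norby}.
\end{proposition}

\begin{proof}
See Examples \ref{ex:first}--\ref{ex:last} in the Appendix.
\end{proof}

\section{Discussion} \label{sec:discussion}

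Assumption~\ref{as:origin} is easy to check, but any other way of making the optimal cost small near the origin would serve. Given a family of closed-loop runs satisfying Assumptions \ref{as:system}--\ref{as:adm}, let $\omega(s)$ be the supremum of $V^*_k$ over all runs and times with $|x^c_k|\leq s$, or zero if there are none. This function is nondecreasing, and it is bounded by compactness. A bound of the form \eqref{eq:upper} forces $\omega(s)\to0$ as $s\to0$. Conversely, if that limit holds, the standard majorant $\alpha_1(s)=s+\int_1^2\omega(ts)\,dt$ lies in $\mathcal{K}_\infty$ and satisfies \eqref{eq:upper}, and the proof of \eqref{eq:kl} is unchanged. For example, the zero-input argument gives this limit when the maps are merely continuous at the origin.

Assumption~\ref{as:adm} is inherited from the original theorem, and we do not address the separate claim \cite[Lemma~7]{norby} that the set update maintains it. If minimizers exist, it can be enforced directly: when a solution fails the test, solve again with $S_k=\emptyset$. Algorithm~\ref{alg} always permits this set, and for it every feasible point is admissible.

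Like the original theorem, ours concerns exact models and a fixed equilibrium. The legged implementation in \cite[Sec.~VI]{norby} tracks a moving reference and imposes \eqref{eq:adm-enter} as a constraint of the optimization. The zero-input point may violate that extra constraint, so Proposition~\ref{prop:upper} does not cover this variant.

\section{Conclusion} \label{sec:conclusion}

An admissible ACMPC solution is an ordinary plan subject to extra constraints $z_i\in\R$, and the update imposes only constraints that the shifted plan already meets. With the standard terminal inequality, this gives feasibility, descent, and convergence. With the stated conditions at the origin, zero inputs give the remaining bound and asymptotic stability. A corresponding bound for the tracking variant used on legged robots is left for future work.

\appendix[Counterexamples]

The examples treat the conditions of Proposition~\ref{prop:counter} in order. Unless stated otherwise, $\X_f=\U_f=\X_T=[-1,1]$, $V_I=V_T=x^2$, $u_T=0$, and the simple system is a copy of the complex one with $\psi=\psi^\dagger$ the identity, so that every feasible point is admissible.

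In each example the data are smooth and the sets compact, so minimizers exist. The terminal set is invariant under $u_T$, so the shift makes the feasible set of the complex problem control invariant. Zero input is optimal for that problem at the origin. The remaining hypotheses can be read off from the data.

\begin{example}[Weak terminal decrease] \label{ex:first}
For any $N\geq1$, let
\[
f=(1-u^2)x,\quad V_I=\big(1+2(N+2)u^2\big)x^2,\quad u_T=1.
\]
The terminal law lowers $V_T$ by $x^2$, as \cite[Assumption~2D]{norby} asks. Along any plan, $0\leq x_i^2-x_{i+1}^2\leq2u_i^2x_i^2$. Therefore
\begin{align*}
J(\bz)&\geq(N+1)x_N^2+(N+2)(x_0^2-x_N^2)\\
&=(N+1)x_0^2+(x_0^2-x_N^2).
\end{align*}
Zero input costs $(N+1)x_0^2$, so every minimizer has $x_N^2=x_0^2$ and hence $x_1=x_0$. Every state is a fixed point of the closed loop, and the origin is not attractive.
\end{example}

\begin{example}[Terminal set without interior]
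Let $N=2$, $\U_f=[-2,2]$, $\X_T=\{0\}$, and $f=(1-x)(x^2+u^2)$. From $0<x_0\leq1/2$ every input gives $x_1>0$, so $x_2=0$ holds exactly when $x_1=1$. This value is reachable because $f(x_0,0)<1<f(x_0,2)$. The closed loop thus jumps to $1$ from arbitrarily small states, and the origin is unstable.
\end{example}

\begin{example}[Simple model excluding the origin]
Let $N=2$, $f=f^s=u$, $\Z^s_f=[1/2,1]\times\U_f$, $S_0=\{1\}$, and $S_k=\emptyset$ afterwards. From $x^c_0=0$ the minimizer is admissible and gives $x^c_1=1/2$. The origin is unstable.
\end{example}

\begin{example}[Simplifying a pair that is not a lift] \label{ex:last}
Let $N=3$, $\X_f=[-1,1]\cup\{2,3,4,5\}$, and $f=g(x)+h(x)u$, where $g$ and $h$ are smooth, vanish on $[-1,1]$, and take the values
\[
\begin{array}{c|cccc}
x&2&3&4&5\\ \hline
g&4&4&4&0\\
h&0&4&1&0
\end{array}
\]
The simple system keeps the state and has no input, with $\psi^\dagger(x)=(x,0)$, $f^s=0$, and $\Z^s_f=\X_f$. Note that the only feasible successors of the state $4$ are $3$, $4$, and $5$.

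From $x^c_0=2$ with $S_0=\emptyset$, the optimal states are $2,4,3,0$, so $V^*_0=29$. The pair $z_2=(3,-1)$ is not a lift. It nevertheless passes the test as written in \cite[Def.~1]{norby}, because $\psi^\dagger(\psi(z_2))=(3,0)\in\Z_f$, $f^s(\psi(z_2))=0=f(z_2)$, and $\psi^\dagger_x\circ\psi_x$ is the identity. With initial adaptive set $\{2\}$ and fixed set $\{1\}$, \cite[Alg.~1]{norby} therefore selects $S_1=\{1\}$, and empty sets afterwards.

The next problem starts at $4$ and has zero input at index $1$. Choosing $x_1=3$ or $x_1=4$ gives $x_2=4$, from which $\X_T$ cannot be reached in one step. The states must then be $4,5,0,0$. This solution is admissible since $f(5,0)=0=f^s(5)$, but $V^*_1=41>V^*_0$, so descent fails.
\end{example}

\begin{thebibliography}{99}

\bibitem{norby}
J.~Norby, A.~Tajbakhsh, Y.~Yang, and A.~M. Johnson, ``Adaptive complexity model predictive control,'' \emph{IEEE Trans. Robot.}, vol.~40, pp.~4615--4634, 2024; arXiv:2209.02849. Numbering follows the journal version.

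\bibitem{keerthi}
S.~S. Keerthi and E.~G. Gilbert, ``Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations,'' \emph{J. Optim. Theory Appl.}, vol.~57, no.~2, pp.~265--293, 1988.

\bibitem{mayne}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, no.~6, pp.~789--814, 2000.

\bibitem{rawlings}
J.~B. Rawlings, D.~Q. Mayne, and M.~M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd~ed. Nob Hill, 2017.

\bibitem{kordabad}
A.~Bahari Kordabad, R.~Majumdar, S.~Soudjani, and A.~Taheri, ``Rethinking terminal conditions in model predictive control with Lean verification,'' arXiv:2612.39465, 2026.

\bibitem{scokaert}
P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~3, pp.~648--654, 1999.

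\bibitem{cagienard}
R.~Cagienard, P.~Grieder, E.~C. Kerrigan, and M.~Morari, ``Move blocking strategies in receding horizon control,'' \emph{J. Process Control}, vol.~17, no.~6, pp.~563--570, 2007.

\bibitem{makarow}
A.~Makarow, C.~R\"osmann, and T.~Bertram, ``Suboptimal nonlinear model predictive control with input move-blocking,'' arXiv:2109.12355, 2021.

\bibitem{schurig}
R.~Schurig, A.~Himmel, and R.~Findeisen, ``Geometric data-driven dimensionality reduction in MPC with guarantees,'' in \emph{Proc. Eur. Control Conf.}, 2024, pp.~3164--3170.

\bibitem{li}
H.~Li, R.~J. Frei, and P.~M. Wensing, ``Model hierarchy predictive control of robotic systems,'' \emph{IEEE Robot. Autom. Lett.}, vol.~6, no.~2, pp.~3373--3380, 2021.

\bibitem{full}
R.~J. Full and D.~E. Koditschek, ``Templates and anchors: Neuromechanical hypotheses of legged locomotion on land,'' \emph{J. Exp. Biol.}, vol.~202, no.~23, pp.~3325--3332, 1999.

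\bibitem{digregorio}
S.~Di~Gregorio, G.~Carnevale, and G.~Notarstefano, ``Suboptimal and reduced-order MPC via timescale separation,'' arXiv:2606.24641, 2026.

\bibitem{asadi}
A.~Asadi and N.~Sharma, ``Safety-aware dimension selection for reduced-order model predictive control,'' arXiv:2610.17274, 2026.

\end{thebibliography}

\end{document}
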